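# Globally Trainable Legendre-Regularized Policies via Terraced Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Legendre layer maps latent parameters smoothly onto the interior of a convex feasible region. We ask whether its regularizer can be chosen so that plain gradient training minimizes every convex decision loss. The usual choices fail: on every polytope of dimension at least two, the logarithmic, entropic and Gaussian-perturbed layers can converge to a non-optimal vertex from an open set of initial points. For every polytope, we construct one admissible regularizer that gives the rate $O(\log^3k/k)$ for every convex loss, every surjective latent matrix and every initial point. This holds for gradient flow, and for constant-step gradient descent when the loss is smooth. No Legendre layer improves the rate by more than logarithmic factors. The result also covers well-specified low-rank features, and so gives a substitute for softmax with which exact policy gradient solves every linearly realizable bandit. A variant has polynomial training time on every convex body.

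## 1. Introduction

Training a constrained policy with a linear latent model leads to the problem

$$\min_\theta\ f(\theta):=\ell\big(w(B\theta)\big),\qquad w(u):=\arg\max_{w\in S}\{\langle u,w\rangle-\psi(w)\}.\tag{1}$$

Here $S$ is the feasible region, $\ell$ is a convex loss, $B$ collects the features, and $\psi$ is a regularizer. Z. Lin, Chen and Wang (2026) call such policies *Legendre-regularized policies* (LRPs). They prove that an admissible $\psi$ gives a feasible, differentiable and Lipschitz layer that preserves universal approximation.

These properties do not tell us whether training succeeds. For the standard layers and a surjective $B$, every stationary point of (1) is a global minimizer. However, the optimal decision usually lies on the boundary of $S$, so $\theta$ must tend to infinity. An open cone of latent directions leads to each vertex, and the iterates may leave through the wrong cone. We therefore ask:

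> Is there an admissible regularizer, depending only on $S$, for which gradient training always reaches the optimal value? If so, how fast?

For polytopes we answer both questions, the second up to logarithmic factors. We mix the entropic layer with the layer of a small ball inside $S$. The mixing weight falls almost exponentially overall, which gives speed. It also pauses on longer and longer *terraces*, which a trajectory heading to a suboptimal value cannot keep crossing.

Our results are the following.

1. The three standard layers fail on every polytope of dimension at least two (Theorem 1).
2. An explicit, arbitrarily small modification of the entropic layer always converges, at rate $O(\log^3k/k)$ (Theorem 2).
3. The exponent of $k$ is optimal, and the construction fails if its weight is replaced by a power or an exponential (Propositions 1 and 2).
4. On every convex body, a terraced perturbed optimizer has polynomial training time (Theorem 3).

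**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb B$ for the unit ball, and $\hat u=u/|u|$. The support function of $S$ is $h_S$, the conjugate of $\psi$ is $\psi^*$, and the pseudoinverse of $B$ is $B^+$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. The constant $C>0$ may change from line to line.

### 1.1. Related Literature

**Constraint layers.** Z. Lin et al. (2026) treat explicit regularizers and the perturbed optimizers of Berthet et al. (2020) in one framework, but do not analyze training. For their soft-radial layer, Schneider and Kuhn (2026) show that stationary points are optimal for convex losses. They also show that a global Polyak–Łojasiewicz inequality fails, and their convergence guarantee concerns stationarity with bounded iterates.

**Reparametrized convex problems.** The hidden-convexity rates of Fatkhullin et al. (2023) need a parametrization with a Lipschitz inverse. No bijection from $\mathbb R^r$ to a bounded set has one. Reductions to mirror flow (Li et al. 2022, Vega et al. 2026) need special structure, such as a commuting parametrization, which a general $B$ destroys.

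**Softmax policy gradient.** The closest results concern the entropic layer on the simplex with a linear loss. With tabular features, training converges (Agarwal et al. 2021) at rate $O(1/k)$ (Mei et al. 2020a). Mei et al. (2020b) proposed changing the link function in that setting. With linear features, Mei et al. (2023) found a realizable three-action instance on which training fails. Theorem 1 extends this phenomenon to all polytopes and all three layers. M. Q. Lin et al. (2025) obtain $O(1/k)$ under distinct rewards and inner-product conditions on the features. For realizable rewards, our layer needs neither assumption. They also treat rewards whose ordering alone is realizable, which we do not.

**Proof techniques.** We use Łojasiewicz's method of bounding path length by loss decrease, with descent conditions modeled on Attouch et al. (2013). Theorem 3 uses an approximate form of the norm conservation known for scale-invariant losses (see Arora et al. 2019).

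## 2. Training Through Legendre Layers

Let $S$ be compact and convex. After passing to its affine hull, translating and rescaling, we may assume

$$2\rho\mathbb B\subseteq S\subseteq\mathbb B\subset\mathbb R^r,\qquad 0<\rho\le\tfrac12 .$$

A polytope is written as $\{w:s_j(w):=\langle A_j,w\rangle-d_j\ge0\ \forall j\}$, with one inequality per facet. The matrix $A$ has rows $A_j^\top$.

### 2.1. Regularizers and Instances

Following Z. Lin et al. (2026), a closed proper convex function $\psi$ is *admissible* if it is strongly convex and essentially smooth, $\operatorname{int}\operatorname{dom}\psi=\operatorname{int}S$, and $\psi^*$ is twice differentiable. Its layer is $w=\nabla\psi^*$, with Jacobian $J=\nabla^2\psi^*$. Their three examples are:

- LRP-Log, with $\psi=-\sum_j\log s_j$;
- LRP-Ent, with $\psi=\sum_js_j\log s_j$;
- LRP-Ptb, with $\psi^*(u)=\mathbb E\,h_S(u+Z)$ and $Z\sim\mathcal N(0,I)$.

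A smoothing parameter $\tau$ only replaces $u$ by $u/\tau$, so we set $\tau=1$.

Suppose $\Psi:\mathbb R^r\to\mathbb R$ is convex and differentiable, with $\operatorname{cl}\operatorname{dom}\Psi^*=S$. For $\delta\in(0,1)$, the function $\Psi^*$ is bounded on $(1-\delta)S$. Hence

$$\langle u,\nabla\Psi(u)\rangle+\Psi(0)\ \ge\ \Psi(u)\ \ge\ (1-\delta)h_S(u)-C_\delta .\tag{2}$$

In particular, $h_S(\hat u)-\langle\hat u,\nabla\Psi(u)\rangle\to0$ as $|u|\to\infty$.

**Definition 1.** An *instance* consists of a matrix $B$ with $r$ rows and a convex function $\ell:\mathbb R^r\to\mathbb R$ whose subgradients all lie in $V:=\operatorname{range}B$.

The condition is automatic when $\operatorname{rank}B=r$, as Z. Lin et al. assume. For a linear loss, it says that the features can represent the cost vector. We scale $\ell$ so that its subgradients on $S$ have norm at most one, and put $\ell^*=\min_S\ell$.

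With $u=B\theta$ and $c\in-\partial\ell(w(u))$, the two training methods are

$$\dot\theta=B^\top J(u)c\quad\text{(gradient flow)},\qquad \theta_{k+1}=\theta_k+\eta B^\top J(u_k)c_k\quad\text{(gradient descent)}.$$

Flow trajectories are locally absolutely continuous and satisfy the equation almost everywhere. The chain rule for convex functions gives $\frac{d}{dt}f(\theta)=-|\dot\theta|^2$ almost everywhere. If $J$ is Lipschitz and $\nabla\ell$ is Lipschitz on $S$, then $\nabla f$ has a Lipschitz constant $L$. Each step with $\eta\le1/L$ then decreases $f$ by at least $\frac\eta2|\nabla f(\theta_k)|^2$.

### 2.2. Failure of the Standard Layers

**Theorem 1.** *Let $S$ be a polytope with $r\ge2$, and let $w$ be LRP-Log, LRP-Ent or LRP-Ptb. There are an invertible $B$, a linear loss, a non-optimal vertex $v$, and a nonempty open set of initial points from which the decisions converge to $v$. This holds for gradient flow and for gradient descent with any step size.*

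*Proof.* Let $v$ be a vertex with distinct neighbors $v',v''$, and put $e=(v-v')/|v-v'|$. By perturbing a vector maximized exactly on $[v,v'']$, choose a unit vector $c$ with

$$\langle c,v'\rangle<\langle c,v\rangle<\langle c,v''\rangle,\qquad\langle c,v\rangle>7\rho/4.$$

Take $\ell=-\langle c,\cdot\rangle$. Let $a_0$ be a unit vector maximized exactly on $[v,v']$. For small $\zeta>0$, let $a$ be the normalization of $a_0+\zeta e$, and define

$$\mathcal C=\{u:\ \langle a,u\rangle>b,\ \ |\Pi_{a^\perp}u|<\zeta^2\langle a,u\rangle\},$$

where $b$ is large in terms of $\zeta$. Constants below do not depend on $\zeta$.

On $\mathcal C$ we have $\zeta|u|/2\le\langle u,e\rangle\le2\zeta|u|$. We also have $\langle u,p-p'\rangle\ge|u|/C$ whenever $p\in[v,v']$ and $p'$ is in the convex hull of the other vertices. By (2), $w(u)\to v$ as $|u|\to\infty$ in $\mathcal C$. We claim that

$$J(u)=\lambda(u)\big(ee^\top+O(\zeta^2)\big)\quad\text{on }\mathcal C,\qquad\lambda(u)>0.\tag{3}$$

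*Log and Ent.* Here $u=-\sum_jy_jA_j$, with $y_j=1/s_j$ or $y_j=-1-\log s_j$, respectively. Let $\mathcal I$ index the facets containing $[v,v']$. For $j\notin\mathcal I$, either the facet misses $v$ and $y_j$ is bounded, or $y_j>0$ and $\langle A_j,e\rangle<0$. The bound on $\langle u,e\rangle$ therefore gives $|y_j|\le C\zeta|u|$ for all $j\notin\mathcal I$.

Write $w=(1-\mu)p+\mu p'$ with $p,p'$ as above. Then $s_j(w)=\mu s_j(p')$ for $j\in\mathcal I$, and

$$|u|/C\le\langle u,p-p'\rangle\le\sum_{j\in\mathcal I}y_js_j(p')+C\zeta|u|.$$

The sum equals $|\mathcal I|/\mu$ for Log and is at most $C(1+\log(1/\mu))$ for Ent. So the ratio $\max_{j\in\mathcal I}s_j/\min_{j\notin\mathcal I}s_j$ is at most $C\zeta$ for Log and at most $C\exp(-|u|/C)$ for Ent.

Split $J^{-1}=\sum_js_j^{-q}A_jA_j^\top$, where $q=2$ or $1$, into the part $H_{\mathcal I}$ indexed by $\mathcal I$ and the remainder $H'$. The kernel of $H_{\mathcal I}$ is $\mathbb Re$, and its nonzero eigenvalues are at least $\|H'\|/(C\zeta^2)$. Moreover, $H_{\mathcal I}J=I-H'J$ and $1=e^\top H'Je\le\|H'\|\|J\|$. Hence $\|\Pi_{e^\perp}J\|\le C\zeta^2\|J\|$. Since $J$ is symmetric, (3) follows.

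*Ptb.* The map $\nabla h_S$ is piecewise constant and jumps by $x-x'$ across the normal cone $K_{xx'}$ of an edge $[x,x']$. With $\varphi$ the Gaussian density, this gives

$$J(u)=\sum_{[x,x']}\frac{(x-x')(x-x')^\top}{|x-x'|}\int_{K_{xx'}}\varphi(y-u)\,d\mathcal H^{r-1}(y).$$

The cone $K_{vv'}$ contains the unit ball of $e^\perp$ centered at $\Pi_{e^\perp}u$, so its integral is at least $\exp(-2\zeta^2|u|^2)/C$. The other cones do not contain $a_0$ and lie at distance at least $|u|/C$ from $u$. Their integrals are at most $C\exp(-|u|^2/C)$. This proves (3).

*Trapping.* Since $\langle c,e\rangle>0$, (3) shows that, for small $\zeta$, there is $\kappa>0$ with

$$\langle a,J(u)c\rangle\ge\kappa|J(u)c|>0\quad\text{on }\mathcal C.\tag{4}$$

Choose a square $B$ with $BB^\top=aa^\top+\kappa\zeta^2\Pi_{a^\perp}$. Both methods move $u$ along $BB^\top Jc$. By (4), this vector lies in the cone $K=\{y:|\Pi_{a^\perp}y|\le\zeta^2\langle a,y\rangle\}$. A trajectory starting at $u_0\in\mathcal C$ therefore stays in $u_0+K\subset\mathcal C$. On bounded parts of this closed set, $\langle a,Jc\rangle$ is bounded away from zero. Thus $|u|\to\infty$ and $w(u)\to v$. ∎

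For Log and Ent, a change of variables gives the same failure with the identity matrix on the polytope $B^\top S$.

## 3. Terraced Legendre Layers

### 3.1. Mixed Regularizers

A *base* is a smooth convex function $\Psi_0$ on $\mathbb R^r$ with bounded Hessian and $\operatorname{cl}\operatorname{dom}\Psi_0^*=S$. Write $w_0=\nabla\Psi_0$ and $J_0=\nabla^2\Psi_0$. A *weight* is a smooth nonincreasing function $\varepsilon:\mathbb R\to(0,1]$ that tends to zero at $+\infty$ and has bounded first and second derivatives. Put

$$R=\sqrt{1+|u|^2},\qquad w_1=\rho u/R,\qquad N=\Psi_0-\rho R,\qquad n=\nabla N=w_0-w_1 .$$

Then $|n|\le2$. By (2), $N$ is bounded below, and $R/C\le N\le CR$ for large $R$.

**Definition 2.** The *mixed layer* is

$$w(u)=\big(1-\varepsilon(N(u))\big)\,w_0(u)+\varepsilon(N(u))\,w_1(u).\tag{5}$$

It costs one evaluation of $\Psi_0$ and $w_0$. Using $N$ as the argument of the weight makes the mixture a gradient. Below, $\varepsilon$ and $\varepsilon'$ are evaluated at $N(u)$.

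**Lemma 1.** *The map (5) is the layer of an admissible regularizer. Its Jacobian is*

$$J=(1-\varepsilon)J_0+\varepsilon J_1+|\varepsilon'|nn^\top\succeq\varepsilon\rho R^{-3}I,\qquad J_1=\frac\rho R\Big(I-\frac{uu^\top}{R^2}\Big).\tag{6}$$

*If $J_0$ is Lipschitz, so is $J$.*

*Proof.* The map (5) is the gradient of $\Psi=\Psi_0-\int_0^N\varepsilon(x)\,dx$. Differentiating again gives (6) and the last claim. Thus $\Psi$ is strictly convex with a Lipschitz gradient. Its conjugate $\psi$ is essentially smooth (Rockafellar 1970, Theorem 26.3) and strongly convex (Rockafellar and Wets 1998, Proposition 12.60). Since $\Psi-\Psi_0=o(|u|)$, the two functions have the same recession function. Hence $\operatorname{cl}\operatorname{dom}\psi=S$ (Rockafellar 1970, Theorem 13.3). ∎

Let $g(u)=h_S(\hat u)-\langle\hat u,w_0(u)\rangle$, which tends to zero at infinity by (2). For a vector $c$, write $c=\alpha\hat u+c_\perp$ with $c_\perp\perp u$.

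**Lemma 2.** *Suppose $g(u)\le\rho/2$.*

1. *For every $c$,*
$$c^\top Jc\ge\frac{\varepsilon\rho}R|c_\perp|^2\qquad\text{and}\qquad c^\top Jc\ge\frac{\rho^2}{29}\min\Big\{\frac{\varepsilon\rho}R,|\varepsilon'|\Big\}|c|^2 .$$
2. *Suppose also that $c\in-\partial\ell(w(u))$, $\ell(w(u))-\ell^*\ge\Delta>0$ and $g+2\varepsilon\le\Delta/2$. Then $|c|\ge\Delta/2$, and*
$$|c_\perp|\ge\rho\Delta/18\qquad\text{or}\qquad\langle n,c\rangle\le-\rho|c|/4 .\tag{7}$$

*Proof.* Since $h_S(\hat u)\ge2\rho$, we have $\langle\hat u,n\rangle\ge\rho/2$. Hence $|\alpha|\rho/2\le|\langle n,c\rangle|+2|c_\perp|$, and so $\rho|c|\le2|\langle n,c\rangle|+5|c_\perp|$. By (6), $c^\top Jc\ge\varepsilon\rho|c_\perp|^2/R+|\varepsilon'|\langle n,c\rangle^2$. Part 1 follows by Cauchy–Schwarz.

For an optimal $w^*$, convexity gives $\Delta\le\langle c,w^*-w\rangle\le2|c|$. If $\alpha\ge0$, the middle term is at most $g+2\varepsilon+2|c_\perp|$, so $|c_\perp|\ge\Delta/4$. If $\alpha<0$, then

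$$\langle n,c\rangle\le\alpha\rho/2+2|c_\perp|\le-\rho|c|/2+\tfrac94|c_\perp|.$$

When $|c_\perp|<\rho\Delta/18\le\rho|c|/9$, this is at most $-\rho|c|/4$. ∎

### 3.2. Optimal Rate on Polytopes

Take the entropic base $\Psi_0=(\sum_js_j\log s_j)^*$. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For any $\gamma\in(0,1]$, define

$$\varepsilon(x)=\gamma\exp(-\Lambda(x)),\qquad\Lambda(x)=\sum_{j\ge2}j!\,\sigma(x/j!)+\sigma(x)\log\log(2+x),\tag{8}$$

with $\Lambda=0$ for $x\le1$. The resulting layer is uniformly within $2\gamma$ of LRP-Ent. The sum in (8) is constant on each *terrace* $T_j=[2\cdot j!,\,(j+1)!]$. We use only the following properties.

- **(W1)** $\Lambda'$ and $\Lambda''$ are bounded. For $x\ge4$, we have $\Lambda'(x)\ge1/(Cx\log x)$ and $\Lambda(x)\ge x/(C\log x)$. The last bound holds because $\Lambda\ge j!$ on $[2\cdot j!,\,2(j+1)!]$.
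- **(W2)** On $T_j$, we have $\Lambda\le Cj!$ and $\Lambda'(x)\le1/x$, and $\varepsilon$ varies by a factor of at most two.

**Theorem 2.** *Let $S$ be a polytope, and use the layer (5) with the entropic base and the weight (8). This layer is admissible and $C^\infty$, with a Lipschitz Jacobian. For every instance and every initial point:*

1. *every gradient flow trajectory satisfies $f(\theta(t))-\ell^*=O(\log^3t/t)$;*
2. *if $\nabla\ell$ is Lipschitz on $S$, gradient descent with $0<\eta\le1/L$ satisfies $f(\theta_k)-\ell^*=O(\log^3k/k)$.*

*The implied constants may depend on the layer, the instance and the trajectory.*

The proof needs one property of the entropic base: a bounded latent velocity moves the decision toward any point of $S$ whose slacks are at most twice the current ones.

**Lemma 3.** *For the entropic base, $J_0$ is Lipschitz. Moreover, there is $C=C(A,V)$ with the following property. If $p\in S$ and $s_j(p)\le2s_j(w_0(u))$ for all $j$, then some $\xi\in V$ satisfies $|\xi|\le C$ and $J_0(u)\xi-(p-w_0(u))\in V^\perp$.*

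*Proof.* We use the theorem of Stewart (1989) and Todd (1990): if $X$ has full column rank, then $DX(X^\top DX)^{-1}$ is bounded over all positive definite diagonal $D$.

Here $H:=J_0^{-1}=A^\top DA$ with $D=\operatorname{diag}(1/s_j(w_0))$. The derivative of $J_0$ in a direction $y$ is $(DAJ_0)^\top\operatorname{diag}(AJ_0y)(DAJ_0)$. Its norm is at most $C|y|$, by the theorem with $X=A$.

The vector $\xi_0=H(p-w_0)=\sum_j\big(s_j(p)/s_j(w_0)-1\big)A_j$ has norm at most $\sum_j|A_j|$. If $V=\mathbb R^r$, take $\xi=\xi_0$. Otherwise, let the columns of $Y$ be a basis of $V^\perp$, and take

$$\xi=\xi_0-HY(Y^\top HY)^{-1}Y^\top\xi_0 .$$

Then $Y^\top\xi=0$ and $J_0\xi-(p-w_0)\in\operatorname{range}Y$. The theorem with $X=AY$ bounds $\xi$. ∎

*Proof of Theorem 2.* Regularity follows from Lemmas 1 and 3.

*Step 1: a common descent inequality.* For the flow, choose $t_k\in[k,k+1]$ at which the equation holds and $|\dot\theta(t_k)|^2\le\int_k^{k+1}|\dot\theta|^2$. Let $u_k,c_k$ be the values at $t_k$. For either method, put

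$$f_k=\ell(w(u_k)),\qquad\delta_k=|u_{k+1}-u_k|,\qquad G_k=|\Pi_VJ(u_k)c_k| .$$

Other quantities with subscript $k$ are evaluated at $u_k$. Since $|\Pi_Vy|\le\|B^+\||B^\top y|$, the descent properties in Section 2.1 give

$$\delta_k^2+G_k^2\le C(f_{k-1}-f_{k+1}),\qquad k\ge1.\tag{9}$$

In particular, $\delta_k$ and $G_k$ tend to zero. Since $c_k\in V$, we also have

$$|c_k|\,G_k\ge c_k^\top J(u_k)c_k .\tag{10}$$

Let $f_\infty=\lim f_k$ and $E_k=f_k-f_\infty\in[0,2]$. For $b>0$, let $k(b)$ be the first index with $E_k\le b$. Summing (9) gives

$$\sum_{k>k(b)}(\delta_kG_k+G_k^2)\le Cb.\tag{11}$$

*Step 2: a gradient inequality at the limiting level.* The compact set $\mathcal L=\{p\in S:\ell(p)=f_\infty\}$ contains all limit points of $w(u_k)$. It is covered by the open sets

$$U_p=\{x:\ |x-p|<\rho/8,\ \ s_j(x)>s_j(p)/2\text{ whenever }s_j(p)>0\},\qquad p\in\mathcal L .$$

Since $|w-w_0|\le2\varepsilon$, there are $k_0$ and $\bar R$ such that $w_0(u_k)$ lies in some $U_p$ whenever $k\ge k_0$ and $R_k\ge\bar R$. Enlarge $\bar R$ so that $R\ge\bar R$ implies $g\le\rho/2$, $N\ge4$ and $R/C\le N\le CR$.

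For such $k$ and $p$, take $\xi$ from Lemma 3 and omit the index $k$. Convexity and (6) give, respectively,

$$E\le\langle c,p-w\rangle=(1-\varepsilon)\langle c,p-w_0\rangle+\varepsilon\langle c,p-w_1\rangle,$$

$$CG\ge c^\top J\xi\ge(1-\varepsilon)\langle c,p-w_0\rangle-C|c|(\varepsilon/R+|\varepsilon'|).$$

As $|p-w_1-n|<\rho/8$, these combine to

$$E\le CG+\varepsilon\big(\langle n,c\rangle+\rho|c|/8\big)+C|c|(\varepsilon/R+|\varepsilon'|).\tag{12}$$

By (W1), $|\varepsilon'|\le C\varepsilon$. Therefore

$$E_k\le C_1(G_k+\varepsilon_k|c_k|),\qquad k\ge k_0,\tag{13}$$

for a constant $C_1$. This also holds when $R_k<\bar R$, because then (6) and (10) give $E_k\le2|c_k|\le CG_k$.

Call $k\ge k_0$ *steep* if $E_k\ge2C_1\varepsilon_k$. For steep $k$, (13) gives $G_k\ge E_k/(2C_1)$. By (11), the steep indices with $E_k\in(b/2,b]$ have total step length at most $C$; the possible index $k(b)$ adds one bounded step. Summing over dyadic $b$ yields

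$$\sum_{k\text{ steep},\ E_k\ge h}\delta_k\le C\log(1/h),\qquad0<h\le\tfrac12.\tag{14}$$

*Step 3: the limit is optimal.* Suppose $\Delta:=f_\infty-\ell^*>0$. Then $|c_k|\ge\Delta/2$. Since $G_k\to0$, (6) and (10) force $R_k\to\infty$, and so $N_k\to\infty$.

Take $j$ large. Let $K_j=\{k:N_k\in T_j\}$ and $h=\min_{T_j}\varepsilon$. Both (12) and Lemma 2 apply to every $k\in K_j$. We claim that

$$G_k\ge\frac h{CN_k},\qquad k\in K_j,\tag{15}$$

with $C$ independent of $j$. In the first case of (7), this follows from (10) and the first bound of Lemma 2. In the second case, (12) and (W2) give $0\le CG_k-\varepsilon_k|c_k|(\rho/8-C/R_k)$, which also implies (15).

Now split $K_j$ in two. Indices with $E_k>4C_1h$ are steep, because $\varepsilon_k\le2h$. By (14) and (W2), they contribute at most $C\log(1/h)/j!\le C$ to $\sum\delta_k/N_k$. For the other indices, (15) gives $\delta_k/N_k\le C\delta_kG_k/h$. By (11) with $b=4C_1h$, they also contribute at most $C$. Hence

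$$\sum_{k\in K_j}\delta_k/N_k\le C\quad\text{for all large }j.$$

On the other hand, $|N_{k+1}-N_k|\le2\delta_k\le C$, and $N_k$ must cross $T_j$. Summing $\log(N_{k+1}/N_k)\le2\delta_k/N_k$ over one crossing gives

$$\sum_{k\in K_j}\frac{2\delta_k}{N_k}\ge\log\frac{(j+1)!}{2\cdot j!+C}\longrightarrow\infty .$$

This contradiction proves $f_\infty=\ell^*$.

*Step 4: the latent vector grows slowly.* We may assume that all $E_k$ are positive. Fix a large $k$ and put $\lambda_k=\log(1/E_k)$. Let $i\in[k_0,k]$ be the last index that is not steep, or $i=k_0$ if there is none.

If $i$ is not steep, then $\varepsilon_i>E_k/(2C_1)$, so $\Lambda(N_i)\le\lambda_k+C$. In either case, (W1) gives $R_i\le C\lambda_k\log\lambda_k$. All later indices up to $k$ are steep, so (14) gives

$$R_k\le R_i+C\lambda_k\le C\lambda_k\log\lambda_k.\tag{16}$$

*Step 5: the rate.* If $R_k\ge\bar R$, then (10), the second bound of Lemma 2 and (W1) give $\varepsilon_k|c_k|\le CG_kR_k\log R_k$. If $R_k<\bar R$, then $E_k\le CG_k$. With (13) and (16), we obtain for all large $k$

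$$E_k\le C\lambda_k(\log\lambda_k)^2G_k,\qquad\text{and so}\qquad G_k^2\ge E_k^2/(C\lambda_k^3).$$

By (11), for large $m$ at most $Cm^32^m$ indices have $E_k\in(2^{-m-1},2^{-m}]$. Summing over $m$ gives $k\le C\lambda_k^3/E_k$. Either $E_k\le1/k$ or $\lambda_k\le\log k$. In both cases $E_k\le C\log^3k/k$. For the flow, monotonicity extends the bound from the times $t_k$ to all large $t$. ∎

The next result shows that no regularizer improves the exponent.

**Proposition 1.** *Take any admissible layer and any instance with a nonconstant linear loss. No gradient flow trajectory has $f(\theta(t))-\ell^*=O(1/(t\log^3t))$. If $J$ is Lipschitz, the same holds for gradient descent with $\eta\le1/L$.*

*Proof.* Inequality (9) does not use the form of the layer. Under the stated rate, (9) and Cauchy–Schwarz give

$$\sum_{2^m<k\le2^{m+1}}\delta_k\le\big(C2^m(f_{2^m}-\ell^*)\big)^{1/2}=O(m^{-3/2}).$$

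So $u_k$ converges, and the limiting decision is both interior and optimal. This is impossible for a nonconstant linear loss. ∎

Mixing without terraces does not prevent failure.

**Proposition 2.** *Suppose a weight satisfies $\liminf_{x\to\infty}x|\varepsilon'(x)|/\varepsilon(x)>0$, as powers and exponentials do. Then the conclusion of Theorem 1 holds for the mixed layer with the entropic base.*

*Proof.* Use the notation of the proof of Theorem 1. On $\mathcal C$ we have

$$\langle n,a\rangle\ge\rho/2,\qquad\langle n,c\rangle\ge\rho/2,\qquad|J_1a|\le C\zeta^2/R,\qquad\varepsilon/R\le C|\varepsilon'|.$$

So $y=\varepsilon J_1c+|\varepsilon'|\langle n,c\rangle n$ satisfies $|y|\le C|\varepsilon'|$ and $\langle a,y\rangle\ge(\rho^2/4-C\zeta^2)|\varepsilon'|$. Since $J_0c$ satisfies (4), so does $Jc=(1-\varepsilon)J_0c+y$, for small $\zeta$ and a smaller $\kappa$. The trapping step now applies unchanged. ∎

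### 3.3. Polynomial Time on Convex Bodies

The constant in Theorem 2 can be very large. A more slowly decaying weight gives up the optimal exponent in exchange for a uniform bound on any convex body. Let $x_j=2^{2^j}$ and

$$\varepsilon(x)=\gamma\Big[(1+x\sigma(x))^{-1/4}+\sum_{j\ge1}x_j^{-1/16}\big(1-\sigma(x/x_j^2)\big)\Big],\tag{17}$$

where $\gamma$ is now fixed by $\varepsilon(0)=1$. On the terrace $[2x_j,x_j^2]$, up to absolute constant factors, $\varepsilon$ equals $x_j^{-1/16}$ and $|\varepsilon'|$ equals $x^{-5/4}$.

**Theorem 3.** *Let $S$ be any convex body. Use the layer (5) with the base $\Psi_0(u)=\mathbb E\,h_S(u+Z)$ and the weight (17). This layer is admissible, with a Lipschitz Jacobian. For an instance, an initial point and an accuracy $\Delta>0$, put*

$$P=r+1/\rho+1/\Delta+\|B\|+\|B^+\|+|B\theta_0| .$$

*Every gradient flow trajectory has $f-\ell^*\le\Delta$ from time $P^C$ on, where $C$ is an absolute constant. If $\nabla\ell$ is Lipschitz on $S$, the same holds after $P^C/\eta$ steps of gradient descent with $\eta\le\min\{1,1/L\}$.*

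*Proof.* Since $h_S$ is 1-Lipschitz, its Gaussian convolution has $\|J_0\|\le1$ and bounded third derivatives. Also $h_S\le\Psi_0\le h_S+\sqrt r$. So Lemma 1 applies, $g(u)\le\sqrt r/|u|$, and $\rho(|u|-1)\le N\le|u|+\sqrt r$.

The derivative in $t$ of $t\Psi_0(u/t)=\mathbb E\,h_S(u+tZ)$ is $\int\langle y,\nabla h_S(u+y)\rangle\,t^{-r-1}\varphi(y/t)\,dy$. Differentiating again at $t=1$ gives

$$u^\top J_0u=\mathbb E\big[\langle Z,\nabla h_S(u+Z)\rangle(|Z|^2-r-1)\big]\le\sqrt{r(2r+1)}\le2r.\tag{18}$$

The component of $\theta$ in $\ker B$ is constant and has no effect, so assume it is zero. Write $\lesssim$ for inequality up to an absolute power of $P$. Choose $j$ with $P^{C_0}\le x_j<P^{2C_0}$, where the absolute constant $C_0$ is large compared with these powers.

Consider a time at which $f-\ell^*>\Delta$ and $N\in[2x_j,x_j^2]$. Then $|\theta|$, $R$ and $N$ are comparable in the sense of $\lesssim$, and Lemma 2 applies. With (10), it shows that $Q=c^\top Jc$ satisfies $R^{-5/4}\lesssim Q\lesssim|\dot\theta|$. Apply Cauchy–Schwarz to the first two terms of (6), using (18) and $u^\top J_1u\le1$. This gives

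$$\langle\theta,\dot\theta\rangle=u^\top Jc\le\sqrt{2rQ}+|\varepsilon'|\langle u,n\rangle\langle n,c\rangle .$$

The first term is $\lesssim R^{15/8}Q^2$. In the second case of (7), the last term is negative. In the first case, $Q\gtrsim R^{-17/16}$, so the last term is $\lesssim R^{-1/4}\lesssim R^{15/8}Q^2$. Therefore

$$\tfrac d{dt}|\theta|^{1/8}\lesssim|\dot\theta|^2 .\tag{19}$$

The trajectory starts below this terrace, and $\int|\dot\theta|^2\le2$. Crossing the terrace would increase $|\theta|^{1/8}$ by at least $x_j^{1/8}$, which contradicts (19) for large $C_0$. Thus $N\le x_j^2<P^{4C_0}$ as long as $f-\ell^*>\Delta$. During that time, (6) and (10) give $|\dot\theta|\ge P^{-C}$, so the time is at most $2P^{2C}$.

For gradient descent, put $v_k=-\nabla f(\theta_k)$. The estimates above hold with $v_k$ in place of $\dot\theta$. By concavity of $x^{1/16}$, (19) becomes

$$|\theta_{k+1}|^{1/8}-|\theta_k|^{1/8}\le\tfrac1{16}|\theta_k|^{-15/8}\big(2\eta\langle\theta_k,v_k\rangle+\eta^2|v_k|^2\big)\lesssim\eta|v_k|^2 .$$

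Each step has length $\lesssim1$, and $\sum_k\eta|v_k|^2\le4$. The same conclusion follows. ∎

### 3.4. Examples

**3.4.1. Policy gradient with arbitrary features.** Consider a bandit with $K$ actions and feature matrix $X$. Let $u$ be the vector $X\theta$ with its mean subtracted. On the centered simplex we may take $\rho=1/(2K)$, and (5) becomes

$$\pi=(1-\varepsilon)\operatorname{softmax}(u)+\frac\varepsilon K\Big(\mathbf 1+\frac u{2R}\Big),\qquad N=\log\sum_a\exp(u_a)-\frac R{2K}.$$

Every reward vector of the form $X\theta^*$ defines an instance. With the weight (8), exact policy gradient therefore has suboptimality $O(\log^3k/k)$ from every initial point. The link function depends only on $K$.

**3.4.2. Contextual decisions.** For $M$ samples with feature vectors $\chi_i$, put $u_i=\Theta\chi_i$ and apply Theorem 2 to the polytope $S^M$. The empirical risk defines an instance in each of two cases:

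- The $\chi_i$ are linearly independent and the losses are arbitrary finite convex functions, such as newsvendor or complete-recourse costs.
- The $\chi_i$ are arbitrary and the losses are linear, with cost vectors $\Theta^*\chi_i$.

Up to rescaling, sample $i$ receives the decision $(1-\varepsilon)w_0(u_i)+\varepsilon\rho u_i/R$. The samples share only the two scalars $\varepsilon$ and $R$. At a new context, freezing these scalars and clipping $u/R$ to the unit ball gives a feasible decision.

One fixed layer applied separately to each sample cannot have this guarantee. Let $w$ be any admissible layer on $[0,1]$ with $w'$ locally Lipschitz. Take the model $\theta_1+\theta_2x$, the contexts $x=1,2$, and

$$f=-2w(\theta_1+\theta_2)+w(\theta_1+2\theta_2).$$

Then $\partial f/\partial\theta_2=0$ on the line $\theta_2=0$, so the flow never leaves the half-plane $\theta_2\ge0$. There $f\ge-1$ because $w$ is increasing, whereas $\inf f=-2$.

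## 4. Concluding Remarks

Admissibility alone does not make a Legendre layer trainable. On a polytope, however, an arbitrarily small change to the entropic layer gives global convergence with the best possible exponent.

Our guarantees concern exact gradients and linear latent models, and nonsmooth losses are covered only in continuous time. The constant in Theorem 2 and the exponent in Theorem 3 are large, and we have not tested the layers numerically. We do not know whether the rate $k^{-1+o(1)}$ is attainable by a Legendre layer on every convex body, or whether the logarithms in Theorem 2 can be removed.
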